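# The Additive Integrality Gap of Directed Maximum Multiflow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a directed graph with integer arc capacities, $k$ terminals and a weight $\mu(s,t)\ge 0$ for each ordered pair of terminals, the *maximum multiflow problem* asks for flows between the terminals of largest total weight. For every $\mu\neq 0$, we determine how many units must be added to each capacity so that, in every network, some integer multiflow reaches the original fractional optimum. The answer is exactly $d(\mu)-1$, where $d(\mu)$ is the dimension of the directed tight span of $\mu$. Such a multiflow can be found in polynomial time. For the *maximum integer multiterminal flow* problem, one extra unit therefore suffices, whatever the value of $k$. When all capacities are at least $c_0\ge 2$, this gives a $c_0/(c_0-1)$-approximation algorithm for that problem, and we show that this ratio is the exact integrality gap.

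## 1 Introduction

With one source, one sink and integer capacities, some maximum flow is integral [4]. With more terminals this fails, and a basic question of multiflow theory is how far it fails.

Let $G=(V,A)$ be a directed graph with integer capacities $c$, let $T\subseteq V$ be a set of $k$ terminals, and let $\mu:T\times T\to\mathbb{Q}_{\ge0}$ vanish on the diagonal. A *multiflow* assigns non-negative values to directed paths joining distinct terminals. Each unit sent from $s$ to $t$ has weight $\mu(s,t)$, and the *load* of an arc is the total flow through it. We write $\mathrm{OPT}^*$ for the largest weight of a fractional multiflow whose loads are at most $c$.

If $\mu$ is the indicator function of a set of source-sink pairs, this is the maximum multicommodity flow problem. If $\mu(s,t)=1$ for all $s\ne t$ and the flow must be integral, it is the *maximum integer multiterminal flow problem* (MaxIMTF).

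In directed graphs, MaxIMTF is $\mathcal{NP}$-hard already for $k=2$ [2, 5]. Garg et al. [7] gave a $2\log_2k$-approximation algorithm. Bentz [2] refined it by counting only the terminals that lie on a cycle avoiding the other terminals, and asked whether the dependence on the number of terminals can be removed. Lomonosov and Frank [6] showed that there is an integer optimum when the capacities are balanced at every non-terminal vertex. Under eulerian assumptions, this extends to weights given by distances in a tree [1, 8].

Without such assumptions, the known answer is a dichotomy of Hirai and Koichi [8], stated in terms of a polyhedral complex called the *directed tight span* of $\mu$. If its dimension is at most 1, every network has an integer optimum. Otherwise, there is no $q$ such that every network has a $1/q$-integral optimum.

In the second case, one can ask how much extra capacity restores integrality. Say that a multiflow has *overload* at most $r$ if the load of each arc $a$ is at most $c(a)+r$. To reach the weight $\mathrm{OPT}^*$ with an integer multiflow, the standard rounding methods use an overload that grows with the capacities and the size of the graph [12], with the length of the paths [10], or with $k$ (round the flow of each source separately). For unrestricted source-sink pairs, no constant congestion suffices [11]. To our knowledge, no constant bound on the overload was known even for MaxIMTF.

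The aim of this paper is to find the exact overload for every $\mu$. Call a sequence of pairs of terminals $(s_1,t_1),\dots,(s_r,t_r)$ *rigid* if $\mu(s_i,t_i)>0$ for each $i$ and
$$\sum_i\mu(s_i,t_i)>\sum_i\mu(s_i,t_{\rho(i)})\quad\text{for every permutation }\rho\neq\mathrm{id}.$$
In a rigid sequence the $s_i$ are distinct, and so are the $t_i$. Let $d(\mu)$ be the largest length of a rigid sequence. By [9], this is the dimension of the directed tight span, although our proofs use only the definition just given. For 0/1 weights, it is the parameter with which Chekuri and Madan [3] bound the gap between multicuts and *fractional* flows.

We first show that, for every $\mu$ with $d(\mu)\ge2$, there is a network in which overload $d(\mu)-2$ is not enough to reach $\mathrm{OPT}^*$ (Section 2). We then give a polynomial-time algorithm that always reaches $\mathrm{OPT}^*$ with overload $d(\mu)-1$ (Section 3). The case $d(\mu)=1$ is the integrality theorem of Hirai and Koichi. Finally, we deduce that overload 1 suffices for MaxIMTF and for distances in a tree, with no eulerian assumption, and we determine the integrality gap of MaxIMTF for each minimum capacity $c_0\ge2$ (Section 4).

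Throughout, graphs are directed unless stated otherwise, capacities are positive integers, and $\mu\ne0$. A *walk* may repeat vertices and arcs, whereas a *path* may not.

## 2 Lower Bound Proof

Fix $\mu$ with $d=d(\mu)\ge2$, and a rigid sequence $(s_1,t_1),\dots,(s_d,t_d)$. We build a network in which $d$ paths are forced to meet on an arc of capacity 1. Forcing congestion by nested choices is a known idea (see [11]). Here we must also prevent the flow from exploiting the other pairs of terminals, or the extra capacity available on all the other arcs.

Set $n_2=1$, and for $2\le i\le d$ set $C_i=8d^3n_i$ and $n_{i+1}=2dC_in_i$. A *line* is a directed path with $2n_{d+1}$ vertices. Its vertex set is its only *block* of level 1. For $2\le i\le d$, each block of level $i-1$ is partitioned into $2dC_i$ blocks of level $i$, of equal size and made of consecutive vertices. Thus a line has $n_i$ blocks of level $i-1$, and each block of level $d$ has two vertices.

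Take $M$ disjoint lines, where $M$ is large and even. Put $m_1=M/2$ and $m_i=Mn_iC_i$ for $i\ge2$. Add the terminals, vertices $u_i,v_i$ for $1\le i\le d$, and the following:

- arcs $(s_i,u_i)$ and $(v_i,t_i)$ of capacity $m_i$, for each $i$;
- an arc from the last vertex of each block of level $i$ to $v_i$, for each $i$;
- an arc from $u_1$ to the first vertex of each line;
- for each $i\ge2$ and each block $J$ of level $i-1$, a vertex $w_J$, an arc $(u_i,w_J)$ of capacity $C_i$, and an arc from $w_J$ to the first vertex of each block of level $i$ contained in $J$.

All unspecified capacities, including those on the lines, are 1.

Send $1/2$ from $s_1$ to $t_1$ along each line. For $i\ge2$, send $1/(2d)$ from $s_i$ to $t_i$ along each block of level $i$. This respects the capacities, so, writing $\mu_i=\mu(s_i,t_i)$, we have
$$\mathrm{OPT}^*\ge W:=\sum_i m_i\mu_i .$$
Suppose that an integer multiflow has weight at least $W$ and overload at most $d-2$. We view it as a multiset of paths.

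We first show that almost all these paths join the intended pairs. Since the sequence is rigid and $\mu\ge0$, the identity is the unique maximum-weight matching, perfect or not, for the matrix $(\mu(s_i,t_j))$. Strict complementarity [13, Sect. 7.9] for the bipartite matching LP gives $\delta>0$ and numbers $y_i,z_i\ge\delta$, depending only on $\mu$, such that
$$y_i+z_i=\mu_i,\qquad y_i+z_j\ge\mu(s_i,t_j)+\delta\quad(i\ne j).$$
Give length $y_i$ to $(s_i,u_i)$, length $z_i$ to $(v_i,t_i)$, and length 0 to all other arcs. A path is *regular of level $i$* if its arcs of positive length are exactly $(s_i,u_i)$ and $(v_i,t_i)$. The length of a regular path equals its weight. The length of any other path between terminals exceeds its weight by at least $\delta$.

The total length of our paths is at most $\sum_i(m_i+d)\mu_i=W+d\sum_i\mu_i$. Hence at most $d\sum_i\mu_i/\delta$ of them are irregular. Let $R_i$ be the number of regular paths of level $i$. Since $R_j\le m_j+d$ for all $j$ and the total weight is at least $W$, there is a constant $\kappa$, depending only on $\mu$, such that
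$$R_i\ge m_i-\kappa\qquad(1\le i\le d).$$

For $2\le i\le d$, call a block $J$ of level $i-1$ *idle* if no regular path of level $i$ visits $w_J$. If $N_i$ blocks of level $i-1$ are idle, then
$$m_i-\kappa\le R_i\le(Mn_i-N_i)(C_i+d)\le m_i+Mn_id-N_iC_i ,$$
so $N_i\le M/(8d^2)+\kappa$. Therefore at most $M/(8d)+d\kappa$ lines contain an idle block.

Consider a line with no idle block. A regular path of level $i$ enters a line at the first vertex of a block of level $i$, and cannot leave before the last vertex of that block. So we can choose successively blocks $J_1\supset J_2\supset\dots\supset J_d$ of this line such that, for each $i\ge2$, the block $J_i$ has level $i$ and is traversed by a regular path of level $i$. These $d-1$ paths all use the arc inside $J_d$, whose load is at most $1+(d-2)$. Thus no regular path of level 1 uses this line.

Each of the other lines carries fewer than $d$ regular paths of level 1. We obtain
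$$M/2-\kappa\le R_1\le M/8+d^2\kappa,$$
which is false for large $M$. This proves:

**Theorem 1.** *For every $\mu$ with $d(\mu)\ge2$, there is a network in which every integer multiflow with overload at most $d(\mu)-2$ has weight less than $\mathrm{OPT}^*$.*

## 3 Rounding and Approximation Algorithms

The idea of the algorithm is to treat the multiflow as a single flow for as long as possible. Take an extreme optimal solution. If its total flow is not integral, it can be perturbed as a single flow, so some inequality valid for the admissible paths must block the perturbation. We use this inequality to split arcs into several copies, and we round up the capacity of each copy. Each additional copy of an arc costs at most one unit, and the main point is that an arc can pay this cost only $d(\mu)-1$ times.

Relaxing constraints at successive extreme points is in the spirit of [10, 15]. Obtaining a triangular pattern by ordering distances at a vertex is an idea used for cuts in [3].

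Since the splitting changes the family of admissible paths, it is convenient to work with general families of words. An *automaton* over a finite alphabet is a digraph $D$ with a vertex $\sigma$ having no entering arc, a vertex $\tau$ having no leaving arc, and no arc $(\sigma,\tau)$. Loops are allowed, but parallel arcs are not. The other vertices, called *states*, are labelled by letters, in such a way that no vertex has two out-neighbours with the same label. We regard $\sigma$ and $\tau$ as their own labels. Whatever lies on no $\sigma$-$\tau$ walk is always deleted.

The labels of the states on a $\sigma$-$\tau$ walk spell a word, which determines the walk. Let $L$ be the set of these words. Each letter $a$ has a rational *profit* $p(a)$, and the profit of a word or of a cycle of $D$ is the sum over its letters. A *packing* is a finitely supported function $x:L\to\mathbb{Q}_{\ge0}$. Its *load* $x[a]$ is the number of occurrences of $a$, weighted by $x$, and its profit is $\sum_ap(a)x[a]$.

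**Definition 1.** *A* chain *at a letter $a$ is a sequence of words $\alpha_1a\beta_1,\dots,\alpha_ra\beta_r\in L$ of positive profit such that $\alpha_ia\beta_j\notin L$ whenever $i<j$. The* height *$h(a)$ is the largest length of a chain at $a$.*

In a chain, the prefixes $\alpha_ia$ lead to distinct states. So $h(a)$ is at most the number of states labelled $a$.

**Theorem 2.** *Assume that no cycle of $D$ has positive profit. Let $x$ be a packing, given as a list of words of positive profit with their values. One can compute in polynomial time an integer packing whose profit is at least that of $x$, which uses only letters used by $x$, and whose load on each such letter $a$ is at most $\lceil x[a]\rceil+h(a)-1$.*

*Proof.* We set aside $\lfloor x(w)\rfloor$ copies of each word $w$, and so assume that $x(w)<1$ for all $w$ and that $x\neq 0$. The loads are then bounded by the size of the input.

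The *transitions* of a word $a_1\cdots a_m$ are the pairs $(\sigma,a_1),(a_1,a_2),\dots,(a_m,\tau)$. Every transition of $\alpha_ia\beta_j$ occurs in $\alpha_ia\beta_i$ or in $\alpha_ja\beta_j$. Hence forbidding a set of transitions, or of letters, increases no height. We delete the letters of load zero, with their states, and set $b(a)=\lceil x[a]\rceil$ for the others.

The algorithm modifies the alphabet, $D$, $x$ and the integer bounds $b$. It maintains the following properties.

1. Each letter is a copy of an original letter and has the same profit. Replacing copies by originals maps $L$ into the original set of words. No cycle of $D$ has positive profit.
2. The profit of $x$ never decreases, its words have positive profit, and $0<x[a]\le b(a)$ for each letter $a$. In particular, $b(a)\ge1$ and $h(a)\ge1$.
3. For each original letter, the sum of $b(a)+h(a)-1$ over its current copies $a$ never increases.

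It is therefore enough to reach an integer packing. Call a letter *settled* if exactly one walk of $D$ starting at $\sigma$ ends at a state with this label. Each round consists of Step 1, followed by Step 2 or Step 3.

*Step 1: optimize.* The *image* of a non-negative $\sigma$-$\tau$ flow of $D$, possibly containing cycles, is the vector indexed by transitions obtained by adding the values of arcs whose ends have the same ordered pair of labels. These images form a polyhedral cone $K$. Each $g\in K$ satisfies flow conservation at each letter $a$, and we write $g[a]$ for the amount entering $a$. Let
$$Q=\{g\in K:\ g[a]\le b(a)\text{ for all }a\}.$$
This polytope contains the image of $x$. Compute a vertex $g$ of $Q$ that maximizes $\sum_ap(a)g[a]$ and, subject to this, minimizes $\sum_ag[a]$. This is a lexicographic linear optimization over the flows of $D$.

Decompose a flow with image $g$ into paths and cycles. No cycle and no path of non-positive profit occurs, since removing it would contradict the choice of $g$. Let $x$ now be the resulting packing, and let $E$ be the support of $g$. Delete the arcs of $D$ whose transition is not in $E$, and the letters of load zero.

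Properties 1–3 are preserved. From now on, $K$ and $Q$ refer to the reduced automaton and lie in $\mathbb{R}^E$. The point $g$ is still a vertex of $Q$.

*Step 2: if $g$ is not integral, split letters according to a potential.* Let $Q'$ be the set of all non-negative vectors of $\mathbb{R}^E$ that satisfy conservation and the bound $b(a)$ at each letter $a$. This is an ordinary flow polytope with integer vertex capacities, so its vertices are integral. Hence we can find $z\ne0$ with $g\pm z\in Q'$.

As $g$ is a vertex of $Q$, after possibly changing the sign of $z$ we have $g+\varepsilon z\notin K$ for all $\varepsilon>0$. Since $K$ is a polyhedral cone, there is a vector $\ell\in\mathbb{R}^E$, non-negative on $K$ as a linear form, such that
$$\ell\cdot g=0,\qquad \ell\cdot z\le-1. \tag{1}$$
Give each arc $(q,q')$ of $D$ the length $\ell(q,q')$ of its transition. No cycle and no $\sigma$-$\tau$ path has negative length. The distances from $\sigma$ to the states therefore give a potential $\pi$ with
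$$\pi(\sigma)=\pi(\tau)=0,\qquad \pi(q')-\pi(q)\le\ell(q,q')\ \text{ for each arc }(q,q'). \tag{2}$$
Thus the linear system (1)–(2) in $(\ell,\pi)$ is feasible, and we compute a solution.

Call an arc *tight* if equality holds for it in (2). Every word of $L$ has non-negative length, and has length zero exactly when its walk consists of tight arcs. By (1), all words of $x$ have length zero.

Delete the arcs that are not tight. Give each state $q$ with label $a$ the new label $(a,\pi(q))$, which is a copy of $a$. The packing $x$ survives with its words relabelled. Delete the new letters of load zero, with their states, and set $b(a,y)=\lceil x[(a,y)]\rceil$ for the others. Properties 1 and 2 hold.

Some letter now has at least two copies. Otherwise, on the states visited by $x$, the potential would depend only on the label. Every transition $(a,a')\in E$ is used by $x$, so we would have $\ell(a,a')=\pi(a')-\pi(a)$ on all of $E$. Conservation would then give $\ell\cdot z=0$, contrary to (1).

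We claim that, if $a$ has copies $(a,y_1),\dots,(a,y_r)$, then
$$\sum_{\nu=1}^r h(a,y_\nu)\le h(a). \tag{3}$$
Take a longest chain at each copy, concatenate these chains by increasing value of $y_\nu$, and erase the potentials from the letters. We get words $\alpha_ia\beta_i$ of positive profit in the old set $L$. Consider $i<j$, and let $y\le y'$ be the potentials at the distinguished occurrences of $a$ in words $i$ and $j$. The part from $\sigma$ to $a$ in word $i$ has length $y$, and the part from $a$ to $\tau$ in word $j$ has length $-y'$. So $\alpha_ia\beta_j$ has length $y-y'$.

- If $y<y'$, this length is negative, and so $\alpha_ia\beta_j\notin L$.
- If $y=y'$, suppose that $\alpha_ia\beta_j\in L$. Its length is zero, so its walk is tight, and the potential of each state on it is the length of the corresponding initial part of the walk. These potentials agree with those of word $i$ along $\alpha_ia$. As $y=y'$, they agree with those of word $j$ along $\beta_j$. The walk therefore survives, and it spells the relabelled prefix of word $i$ followed by the relabelled suffix of word $j$. This contradicts the definition of the chain at $(a,y)$.

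We have obtained a chain at $a$, which proves (3). Moreover, $\sum_\nu b(a,y_\nu)<x[a]+r$, and hence $\sum_\nu b(a,y_\nu)\le b(a)+r-1$. Adding (3) and subtracting $r$ gives
$$\sum_{\nu=1}^r\bigl(b(a,y_\nu)+h(a,y_\nu)-1\bigr)\le b(a)+h(a)-1, \tag{4}$$
which is Property 3.

*Step 3: if $g$ is integral, settle one more letter.* If all letters are settled, each word $w$ is determined by its last letter $a$. Then $x(w)=g(a,\tau)$ is an integer, and we stop.

Otherwise, take a word containing an unsettled letter. Let $a$ be its first unsettled letter, and let $e$ be the preceding letter, or $\sigma$ if there is none. Only one vertex of $D$ has label $e$, and it has exactly one out-neighbour $q$ with label $a$. Redirect the arc between them to a new state that has the same out-neighbours as $q$ and is labelled by a new copy $a'$ of $a$. The effect on words is to replace $a$ by $a'$ wherever it follows $e$.

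Set $b(a')=g(e,a)$, which is a positive integer, and subtract this amount from $b(a)$. Since $a$ was unsettled, another transition of $E$ enters it, so its load stays positive. Properties 1 and 2 hold.

The letter $a'$ is settled, and so $h(a')=1$. The replacement depends only on the preceding letter, so it commutes with joining a prefix and a suffix at a common letter. Thus every new chain maps back to an old chain, and no other height increases. Property 3 follows.

*Running time.* A settled letter stays settled unless it is deleted, and it has only one copy in Step 2. Consider
$$\Phi=\sum_a\bigl(h(a)-1\bigr),\qquad \Psi=\sum_{a\text{ unsettled}}\bigl(b(a)+h(a)-1\bigr).$$
Both are non-negative integers, and initially both are polynomially bounded. By (3), (4) and the discussion above, no step increases either of them. Step 2 decreases $\Phi$, because some letter gets at least two copies. Step 3 decreases $\Psi$ unless it stops.

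So there are polynomially many rounds, and each adds at most one state. Step 1 recomputes $x$ from $D$, $b$ and $p$, so the sizes of the numbers do not accumulate. The heights themselves are never computed. □

We now return to multiflows. The words will be the walks that are tight for an optimal dual solution, and chains will give rigid sequences.

**Theorem 3.** *Given $G$, $c$, $T$ and $\mu$, one can compute in polynomial time an integer multiflow with weight at least $\mathrm{OPT}^*$ and overload at most $d(\mu)-1$. The same holds if the arcs have rational costs $\gamma\ge0$ and an $s$-$t$ path $P$ has weight $\mu(s,t)-\gamma(P)$.*

*Proof.* Using the formulation with one flow per pair of terminals, compute an optimal fractional multiflow $x$, decomposed into polynomially many paths, and optimal dual prices $p\ge0$ for the capacities. We may assume that all paths of $x$ have positive weight.

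Put $\lambda=p+\gamma$, and let $\mathrm{dist}$ be the distance in $G$ for the lengths $\lambda$. By duality, $\mathrm{dist}(s,t)\ge\mu(s,t)$ for all terminals $s,t$, and each $s$-$t$ path of $x$ has length exactly $\mu(s,t)$.

The alphabet is $A$, with profits $p$. Let $L$ consist of the non-empty walks that go from a terminal $s$ to a terminal $t$, possibly equal to $s$, and have length $\mu(s,t)$. The profit of such a walk $P$ is $\mu(s,t)-\gamma(P)$.

An automaton for $L$ has a state $(s,a)$, labelled $a$, for each terminal $s$ and each arc $a=(u,v)$ with $\mathrm{dist}(s,u)+\lambda(a)=\mathrm{dist}(s,v)<\infty$. Its arcs go

- from $\sigma$ to $(s,a)$, if $a$ leaves $s$;
- from $(s,a)$ to $(s,a')$, if the head of $a$ is the tail of $a'$;
- from $(s,a)$ to $\tau$, if the head of $a$ is a terminal $t$ with $\mathrm{dist}(s,t)=\mu(s,t)$.

Its cycles have length zero, and hence profit zero.

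Let $\alpha_ia\beta_i$ ($1\le i\le r$) be a chain, where the $i$th walk goes from $s_i$ to $t_i$. As its profit is positive, $\mu(s_i,t_i)>0$. Moreover, $\alpha_ia\beta_j$ is a walk from $s_i$ to $t_j$, so
$$\lambda(\alpha_ia)+\lambda(\beta_j)\ge\mu(s_i,t_j),$$
with equality for $i=j$ and strict inequality for $i<j$. Every permutation $\rho\ne\mathrm{id}$ has $i<\rho(i)$ for some $i$. Summing over the pairs $(i,\rho(i))$ shows that $(s_1,t_1),\dots,(s_r,t_r)$ is rigid. Hence $h(a)\le d(\mu)$.

Theorem 2 now gives an integer packing of walks with profit at least $\mathrm{OPT}^*$ and loads at most $c+d(\mu)-1$. Discard the closed walks, whose profit is zero, and shorten the others to paths. This increases no load and decreases no weight. □

Theorems 1 and 3 together show that the overload needed is exactly $d(\mu)-1$. By the usual gadgets [14, Chap. 70], Theorem 3 also holds with undirected edges and with capacities on non-terminal vertices.

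To respect the capacities, we can reserve the extra units in advance. If $c\ge c_0\ge d(\mu)$, the capacities $c-d(\mu)+1$ are at least $\frac{c_0-d(\mu)+1}{c_0}\,c$. Applying Theorem 3 to them gives:

**Theorem 4.** *If all capacities are at least $c_0\ge d(\mu)$, one can compute in polynomial time an integer multiflow that respects the capacities and has weight at least $\bigl(1-\frac{d(\mu)-1}{c_0}\bigr)\mathrm{OPT}^*$.*

## 4 Results for the Multiterminal Case

The parameter $d(\mu)$ can be small when $k$ is large. Suppose first that $\mu$ is the indicator function of a set $H$ of pairs. A sequence of pairs of $H$ is rigid exactly when the digraph with arcs $\{(i,j): i\ne j,\ (s_i,t_j)\in H\}$ has no cycle. Equivalently, the sequence can be reordered so that
$$(s_i,t_j)\notin H\quad\text{for all }i<j. \tag{5}$$
These are the *induced matching-extensions* of [3], where it is shown that a minimum multicut has capacity at most $d(\mu)\,\mathrm{OPT}^*$. By Theorem 3, an integer multiflow with overload at most $d(\mu)-1$ thus reaches at least a fraction $1/d(\mu)$ of the minimum multicut.

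**Theorem 5.** *(i) If $\mu$ is 0/1-valued and each of its rows has at most $\Delta$ zeros, the diagonal included, then $d(\mu)\le\Delta+1$.*

*(ii) Suppose that the terminals are mapped to vertices of a tree, that each edge of the tree has a non-negative length in each direction, and that $\mu(s,t)$ is the length of the tree path from $s$ to $t$. Then $d(\mu)\le2$.*

*Proof.* For (i), a sequence of length $r$ satisfying (5) gives $r-1$ zeros in the row of $s_1$.

For (ii), subsequences of rigid sequences are rigid, so it suffices to exclude a rigid sequence of length 3. Given one, choose a vertex $v$ of the tree such that each component left by deleting $v$ contains at most three of the six points $s_i,t_i$, counted with multiplicity. Call $(i,j)$ *split* if $s_i$ and $t_j$ do not lie in a common component.

We have $\mu(s_i,t_j)\le\mu(s_i,v)+\mu(v,t_j)$, with equality for split pairs. So any permutation made of split pairs has maximum weight. By the choice of $v$ and Hall's theorem, such a permutation exists. By rigidity, it is the identity and there is no other.

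As in (5), we may then assume that $(1,2)$, $(1,3)$ and $(2,3)$ are not split. This puts $s_1,s_2,t_2,t_3$ in one component, a contradiction. □

Hence, for distances between vertices of a tree, one extra unit of capacity can replace the eulerian assumption of [1, 8]. MaxIMTF is the case $\Delta=1$ of (i), and for it Theorem 4 is tight as well.

**Theorem 6.** *For Directed MaxIMTF with any number of terminals, one can compute in polynomial time an integer flow with value at least $\mathrm{OPT}^*$ and overload at most 1. If all capacities are at least an integer $c_0\ge2$, there is a $c_0/(c_0-1)$-approximation algorithm. For each $k\ge2$, the supremum over these instances of the ratio between the fractional and integer optima is exactly $c_0/(c_0-1)$, even for planar graphs.*

*Proof.* The algorithms and the upper bound follow from Theorems 3, 4 and 5.

For the lower bound, take terminals $t_1,t_2$ and a vertex $v$, and leave any other terminals isolated. For each $t\in\{t_1,t_2\}$, add a new directed path $p_1q_1p_2q_2\cdots p_Nq_N$, the arcs $(v,p_1)$ and $(q_N,t)$, and the arcs $(t,p_i)$ and $(q_i,v)$ for all $i$. Call the arcs $(p_i,q_i)$ the *critical* arcs of $t$. All capacities are $c_0$. The graph is planar, since its two halves share only $v$, and in each half $t$ and $v$ can be drawn on opposite sides of the path.

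A path between the terminals uses at least one critical arc of its origin and all critical arcs of its destination. By spreading the flow evenly over the critical arcs of its origin, we can send $c_0N/(N+1)$ fractionally in each direction.

An integer flow that uses both directions sends at most $c_0-1$ units in each. One that uses a single direction has value at most $c_0\le2(c_0-1)$. The ratio is thus at least $\frac{N}{N+1}\cdot\frac{c_0}{c_0-1}$, and we let $N$ grow. □

The approximation ratio of Theorem 6 does not cover arcs of capacity 1. There, a constant ratio follows from an elementary argument. If $S$ is a uniformly random subset of $T$, each path of a fractional optimum goes from $S$ to $T\setminus S$ with probability $1/4$. So a maximum flow from $S$ to $T\setminus S$ has expected value at least $\mathrm{OPT}^*/4$.

## 5 Conclusion and Open Problems

The dimension $d(\mu)$ was known to separate the directed multiflow problems that have integer optima from those with unbounded denominators. We have shown that it also measures exactly the extra capacity that integrality requires in the worst case, namely $d(\mu)-1$ units per arc. For multiterminal flows, this is a single unit.

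Three questions remain. Is it $\mathcal{NP}$-hard to beat the ratio $c_0/(c_0-1)$ for Directed MaxIMTF when $c_0\ge2$? What is the exact overload for each $\mu$ in undirected graphs, where Theorem 3 applies but the construction of Section 2 does not? Finally, for $d(\mu)\ge3$, can a polynomial-time algorithm reach the *integer* optimum with an overload smaller than $d(\mu)-1$?
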